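# Recovering Elimination Ideals of Likelihood Equations from Two Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eliminant of a system of likelihood equations is usually computed by interpolating a large number of samples, that is, of specializations at numerical data. We show that two samples at general data determine it among the eliminants of all complex models obeying a given degree bound, and that one sample need not. The reason is an integrality theorem: for ML-degree $N$ and data outside finitely many explicit hyperplanes, every coefficient of the normalized eliminant is integral over the $N$ coefficients of one sample. We also show that a family of models of ML-degree $N\ge1$ has at most $N-1$ moduli up to scaling of the coordinates. If equality holds and $N\ge 2$, then the likelihood equations of a general member reduce to those of a rational curve, or to scaling a symmetric $3\times3$ matrix.

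## 1. Introduction

This article concerns an inverse of the maximum likelihood estimation problem:

> *For how many data vectors must one know the critical points of the likelihood function in order to know them for all data?*

Consider an algebraic statistical model with probabilities $p_0,\dots,p_n$ and data $u_0,\dots,u_n$. For general data, the likelihood function has a constant number $N$ of complex critical points, the *ML-degree* [HKS]. Their first coordinates are the roots of a polynomial $E(u,p_0)$, the *eliminant*. It is the starting point for classifying real critical points [RT].

Tang, de Wolff and Zhao [TWZ] compute $E$ by interpolation. Their basic operation, called *sampling*, substitutes a vector $b$ for $u$ and returns $E(b,p_0)$ made monic. The number of samples grows with the number of monomials in the coefficients of $E$. For the $3\times 3$ matrix model these coefficients are forms of degree $19$ in nine variables, and the computation takes 14 days. Samples are saved in [TWZ] by splitting off powers of $u_0+\dots+u_n$. For the related nonproperness polynomial, Tang, Xia and Zhao [TXZ] save samples by interpolating its factors separately. We ask how many samples are needed in principle, which gives the **problem statement**:

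**Input:** Samples of the eliminant of an unknown model.
**Output:** The eliminant.

Our **main contributions** are the following. The models may be singular and have any dimension.

1. If $b$ avoids finitely many explicit hyperplanes, which depend on a degree bound, then all coefficients of the normalized eliminant are integral over the coefficients of the sample at $b$ (Theorem 3.1). Among models obeying the bound, one sample therefore leaves finitely many eliminants, and **two general samples leave exactly one**. Among those of the same ML-degree, the critical points for two general data vectors determine the model (Theorem 3.2).
2. A family of models of ML-degree $N\geq 1$ has **at most $N-1$ moduli** up to scaling of the coordinates. If equality holds and $N\ge2$, then a general member is of one of two explicit types (Theorem 4.2). One type contains the weighted die of [TWZ], and the other the weighted Hardy–Weinberg model with three alleles.

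The first contribution is a uniqueness result, and we do not claim a faster algorithm. It does not use the equations of the model, unlike Newton–Hensel lifting from one specialization [Sch]. General identifiability bounds, such as Sontag's $2r+1$ experiments for $r$ parameters [Son], grow with the number of parameters.

The closest earlier work treats $N=1$. By Kapranov [Kap] and Huh [Huh], the critical point is then a product of powers of integer linear forms, so there are no moduli. For toric models with generic scalings, the second contribution corresponds to the classification of lattice polytopes of degree one by Batyrev and Nill [BN].

The proofs use three further ideas from the literature. Sattelberger and van der Veer [SV] show by a residue computation that critical points on smooth varieties escape only over rational hyperplanes. Critical points over Puiseux series are studied in [ABF+]. Deformations of Legendrian submanifolds are described by sections of a line bundle in [Mer].

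Section 2 collects definitions and preparatory lemmas. Section 3 proves the results on samples, and Section 4 those on moduli.

## 2. Preliminaries

### 2.1. Notation

We work over an algebraically closed field $k$ of characteristic zero, with $k=\mathbb C$ unless stated otherwise. Put $T=(k^*)^{n+1}$, $u=(u_0,\dots,u_n)$ and $\mathcal S=\sum_j u_j$. Vectors are multiplied coordinatewise. For $w\in\mathbb Z^{n+1}$ and a scalar $f$, we write $\langle w,u\rangle=\sum_j w_ju_j$ and $f^w=(f^{w_0},\dots,f^{w_n})$.

### 2.2. Algebraic Statistics

Let $X\subseteq T$ be closed and irreducible. A *critical point* for the data $b$ is a smooth point of $X$ at which the restriction of $\sum_j b_j\,dp_j/p_j$ vanishes. The closure $\Lambda_X\subseteq T\times k^{n+1}$ of the set of these pairs $(p,b)$ is irreducible of dimension $n+1$ [Huh, §3.2]. The degree $N$ of its projection to $k^{n+1}$ is the *ML-degree*.

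We call $X$ a *model* if $N\geq1$. For a statistical model with invariants $g_1,\dots,g_s$, one takes $X=\mathcal V(g_1,\dots,g_s,\sum_j p_j-1)\cap T$. Our results do not require the equation $\sum_j p_j=1$.

The function field $F=k(u,p)$ of $\Lambda_X$ has degree $N$ over $k(u)$. We call $p\in(F^*)^{n+1}$ the *generic critical point*. It is a generic point of $X$, it is homogeneous of degree zero in $u$, and
$$\sum_{j=0}^n u_j\,\frac{dp_j}{p_j}=0\quad\text{in }\Omega_{F/k}.\tag{1}$$
Conversely, a vector with nonzero entries that is algebraic over $k(u)$ and satisfies (1) is the generic critical point of its Zariski closure over $k$.

Let $R$ be the integral closure of $k[u]$ in $F$. Scaling $u$ gives a grading $R=\bigoplus_{d\ge0}R_d$ with $R_0=k$.

**Definition 2.1 (Eliminants and Samples).** Let $p^{(1)},\dots,p^{(N)}$ be the conjugates of $p$ over $k(u)$, and put
$$\chi_j(u,z)=\prod_{i=1}^N\bigl(z-p^{(i)}_j\bigr)\in k(u)[z].$$
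Let $L_j(u)$ be the least common denominator of its coefficients, and let $E_j=L_j\chi_j$. The *eliminant* of $X$ is $E_0$. The *data-degree* of $X$ is the largest degree in $u$ of $E_0,\dots,E_n$. The *sample* at $b$ is $\chi_0(b,z)$.

Under the hypotheses of [TWZ], $\chi_0$ is their generator $E_{\boldsymbol f}$ divided by its leading coefficient. The sample is then the output specified for their sub-algorithm **Intersect**.

### 2.3. Horn Maps and Nonresonant Data

The first lemma is the residue computation of [SV, Proposition 2.10], in the form we need.

**Lemma 2.2.** *On a normal variety, let regular functions $u_j$ and nonzero rational functions $p_j$ satisfy (1). Let $P$ be a prime divisor and $w=(\operatorname{ord}_Pp_j)_j$. Then $\langle w,u\rangle$ vanishes on $P$.*

*Proof.* Choose étale coordinates at a general point of $P$, one of which is a local equation $\pi$ of $P$. Write $p_j=\pi^{w_j}q_j$ with units $q_j$. Evaluating (1) on $\pi\,\partial/\partial\pi$ gives $\langle w,u\rangle=-\pi\sum_ju_jq_j^{-1}\,\partial q_j/\partial\pi$. ∎

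A *Horn map* is a vector $h=c\prod_{w}\langle w,u\rangle^{w}$. Here $c\in T$, and $w$ runs over finitely many nonzero, pairwise non-proportional integer vectors with sum zero.

**Lemma 2.3** ([Kap], [Huh]). *A vector $h\in(k(u)^*)^{n+1}$ satisfies (1) if and only if it is a Horn map.*

*Proof.* If $h$ satisfies (1), then unique factorization and Lemma 2.2 give $h=c\prod_w\langle w,u\rangle^w$. For any such product, the left side of (1) equals $d\langle\sum w,u\rangle$. ∎

**Definition 2.4 (Nonresonance).** A vector $b$ is *$D$-nonresonant* if $\langle w,b\rangle\neq0$ for all nonzero $w\in\mathbb Z^{n+1}$ with $\max_j|w_j|\le D$.

An example is $b=(1,D+1,\dots,(D+1)^n)$.

**Lemma 2.5.** *Let $X$ have data-degree at most $D$.*

1. *Up to scalars, the leading and constant coefficients in $z$ of each $E_j$ are products of integer forms $\langle w,u\rangle$ with $\max_l|w_l|\le D$.*
2. *The fiber of $\Lambda_X$ over a $D$-nonresonant $b$ has at most $N$ points. Their $j$-th coordinates are exactly the roots of $\chi_j(b,z)$.*
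3. *$\Lambda_X$ is an irreducible component of $\mathcal V(E_0(u,p_0),\dots,E_n(u,p_n))$.*

*Proof.* Let $f\in k[u]$ be irreducible. Let $P$ run over the prime divisors of $\operatorname{Spec}R$ above $f$, with residue degrees $d_P$. By Gauss's lemma, the multiplicities of $f$ in the leading and constant coefficients of $E_j$ are
$$\sum_Pd_P\max(0,-\operatorname{ord}_Pp_j)\qquad\text{and}\qquad\sum_Pd_P\max(0,\operatorname{ord}_Pp_j).$$
All these numbers are at most $D$. If one is positive, then some $w=(\operatorname{ord}_Pp_l)_l$ is nonzero, and its entries are bounded by $D$ in absolute value. By Lemma 2.2, $f$ divides $\langle w,u\rangle$. This proves (1).

Consequently, over the $D$-nonresonant locus, both $\Lambda_X$ and the variety in (3) are finite over the data space. This proves (3). The base is normal, so the fibers of $\Lambda_X$ have at most $N$ points. Over this locus, the image of $\Lambda_X$ under $(u,p_j)$ is closed and dense in the irreducible hypersurface $\chi_j=0$. This proves (2). ∎

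From now on we **normalize** $L_j$ to be a product of primitive integer linear forms with positive first nonzero coefficient. Then $E_j$ is unique, and its coefficients lie in every field of definition of $X$.

## 3. A Structure Theorem for Samples

### 3.1. Main Theorem

**Theorem 3.1 (Integrality).** *Let $X$ be a model of ML-degree $N$ and data-degree at most $D$. Let $b$ be $D$-nonresonant, and write the sample at $b$ as $z^N+\sigma_1z^{N-1}+\dots+\sigma_N$. Then every coefficient of $E_0\in\mathbb C[u,z]$ is integral over $\mathbb Q(b)[\sigma_1,\dots,\sigma_N]$.*

By symmetry, the same holds for $E_j$ and $\chi_j(b,z)$.

**Theorem 3.2 (Main Theorem).** *Let $X\subseteq T$ be a model of ML-degree $N$ and data-degree at most $D$.*

1. *If $b$ is $D$-nonresonant, then the models of data-degree at most $D$ with the same sample at $b$ as $X$ have only finitely many eliminants.*
2. *There is a dense Zariski open set of pairs $(b,b')$, depending on $X$ and $D$, for which every model $X'\subseteq T$ of data-degree at most $D$ satisfies:*
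   - *(a) if $X'$ has the same samples as $X$ at $b$ and $b'$, then it has the same eliminant;*
   - *(b) if $X'$ has ML-degree $N$ and the same critical points as $X$ for $b$ and for $b'$, then $X'=X$.*
3. *If the $2n+2$ coordinates of $b$ and $b'$ are algebraically independent over a field of definition of $X$, then (a) and (b) hold with no bound on the data-degree of $X'$.*

The open set in (2) contains pairs of positive integer vectors, so the theorem applies to actual count data. Part (1) has the following immediate consequence.

**Corollary 3.3.** *An algebraic family of eliminants of models of ML-degree $N$ has dimension at most $N$.*

### 3.2. Examples for the Main Theorem

**Example 3.4 (Lines).** Let $n=N\ge2$, and let $t_0=0,t_1,\dots,t_N$ be distinct. Consider the line $p_j=c_j(p_0-t_j)$, $1\le j\le N$. For general $t$, the nonzero constants $c_j$ can be chosen so that $\sum_j p_j=1$. The data-degree is $1$, and
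$$E_0=\sum_{j=0}^Nu_j\prod_{i\ne j}(z-t_i).$$
Each $t_j$ is a difference of two coefficients of $E_0$, so Corollary 3.3 is sharp.

Let $b$ be $1$-nonresonant. Theorem 3.1, applied to generic $t$, shows that $t\mapsto(\sigma_1,\dots,\sigma_N)$ is a finite map. Since $\sigma_r$ is homogeneous of degree $r$ in $t$, this map has degree $N!$. So a general sample is shared by exactly $N!$ eliminants of lines, and one sample does not suffice.

For instance, let $N=2$ and $b=(1,2,4)$. The lines with $(t_1,t_2)=(\frac15,\frac23)$ and $(\frac25,\frac13)$ both meet the probability simplex, and both have the sample $z^2-\frac37z+\frac2{105}$. Their samples at $(1,4,2)$ differ.

**Example 3.5 (Resonance).** Let $N=2$ and $b=(1,-1,1)$ in Example 3.4. The sample is $z^2-2t_1z+t_1t_2$. For generic $t$, the number $t_2$ is not integral over $\mathbb Q[t_1,t_1t_2]$. So the hypothesis of Theorem 3.1 cannot be weakened to $L_0(b)\ne0$.

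### 3.3. Proof of the Main Theorem

The idea is that, when a model degenerates, the leading terms of its critical points multiply to Horn maps. These do not vanish at nonresonant data, so every such sample detects the degeneration.

*Proof of Theorem 3.1.* Let $k_0\subset\mathbb C$ be a finitely generated field of definition of $X$ containing the coordinates of $b$. Put $O=\mathbb Q(b)[\sigma_1,\dots,\sigma_N]\subseteq k_0$. Suppose that a coefficient $c$ of $E_0$ is not integral over $O$.

**Step 1: a degeneration.** The element $1/c$ is a nonunit of $O[1/c]$, so it lies in a height one prime of the normalization of that ring. Extend the resulting valuation to a discrete valuation $\nu$ of $k_0$. Then $\nu\geq0$ on $O$, and $\nu(c)<0$.

By Cohen's structure theorem, $\nu$ is induced by an embedding $k_0\subseteq\kappa((t))$ with $\mathbb Q(b)\subseteq\kappa$. We may take $\kappa$ algebraically closed. Let $\mathcal P$ be the field of Puiseux series in $t$ over $\overline{\kappa(u)}$. It is algebraically closed and contains $k_0(u)$. So we may write the $N$ critical points as
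$$p^{(i)}_j=q^{(i)}_j\,t^{a^{(i)}_j}+\text{higher terms},\qquad q^{(i)}_j\in\overline{\kappa(u)}^{\,*},\quad a^{(i)}\in\mathbb Q^{n+1}.$$

**Step 2: the leading terms.** The derivations $\partial/\partial u_l$ act coefficientwise on $\mathcal P$ and kill $k_0$. Evaluate (1) on them and take the coefficient of $t^0$. This shows that each $q^{(i)}$ satisfies (1) over $\kappa$.

For $a\in\mathbb Q^{n+1}$, let $I_a=\{i: a^{(i)}=a\}$. The Galois group of $\overline{\kappa(u)}/\kappa(u)$ acts coefficientwise on $\mathcal P$, fixes $k_0(u)$ and preserves orders. It therefore permutes the $p^{(i)}$ with $i\in I_a$. Hence
$$h_a=\prod_{i\in I_a}q^{(i)}\qquad\text{and}\qquad G_{a,j}=\prod_{i\in I_a}\bigl(z-q^{(i)}_j\bigr)$$
are defined over $\kappa(u)$. By Lemma 2.3, $h_a$ is a Horn map.

The lowest coefficient in $t$ of $E_j(u,t^{a_j}z)$ is a nonzero polynomial in $\kappa[u,z]$ of degree at most $D$ in $u$. It is divisible by $G_{a,j}$ in $\kappa(u)[z]$. By Gauss's lemma, the coordinate $h_{a,j}=\pm G_{a,j}(0)$ is a quotient of polynomials of degree at most $D$. So every vector $w$ occurring in $h_a$ has $\max_j|w_j|\le D$. Thus all coordinates of $h_a$ are defined and nonzero at $b$.

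**Step 3: the sample has a pole.** Since $\nu(c)<0$ and $L_0\in\mathbb Z[u]$, some coefficient of $\chi_0$ has negative order. So $I=\{i:a^{(i)}_0<0\}$ has $r\ge1$ elements. In the $r$-th elementary symmetric function of the $p_0^{(i)}$, the product over $I$ has strictly smaller order than every other term. Therefore the coefficient of $z^{N-r}$ in $E_0$ is
$$\pm\,t^{\alpha}\,L_0(u)\prod_{a:\ a_0<0}h_{a,0}(u)+\text{higher terms},\qquad\text{with }\alpha<0 .$$
This coefficient lies in $\kappa((t))[u]$, and $b\in\kappa^{n+1}$. So we may substitute $u=b$ term by term. The first term stays nonzero by Step 2 and Lemma 2.5. Hence $\nu(\sigma_r)<0$, which contradicts $\sigma_r\in O$. ∎

*Proof of Theorem 3.2.* We begin with (3). Let $K\subset\mathbb C$ be the algebraic closure of the given field of definition. Both $b$ and $b'$ are nonresonant for every bound. Their algebraic independence gives $\overline{K(b)}\cap\overline{K(b')}=K$.

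In case (a), Theorem 3.1 places the coefficients of $E'_0$ in both $\overline{K(b)}$ and $\overline{K(b')}$, hence in $K$. So $\chi_0-\chi'_0$ is defined over $K$. It vanishes at the generic point $b$, and is therefore zero.

In case (b), $X$ has $N$ distinct critical points for $b$, all algebraic over $K(b)$. By Lemma 2.5(2), they form the whole fiber of $\Lambda_{X'}$, and each $\chi_j'(b,z)$ has coefficients in $\overline{K(b)}$. The same applies to $b'$. As before, all $E_j'$ are defined over $K$, and by Lemma 2.5(3) so is $\Lambda_{X'}$. A common point $(p,b)$ of $\Lambda_X$ and $\Lambda_{X'}$ has transcendence degree $n+1$ over $K$. It is thus a generic point of both, and $X=X'$.

For (1) and (2), note that a sample determines the ML-degree. So only models $X'$ of ML-degree $N$ and data-degree at most $D$ matter. By Lemma 2.5(3) and Bézout's inequality, they have degree at most $(N+D)^{n+1}$, and hence lie in finitely many algebraic families. By Noetherian induction, we may subdivide these families so that the ML-degree and data-degree are constant on each piece, and the coefficients of the $E_j'$ are regular functions of the parameters.

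By Chevalley's theorem, the set of eliminants in (1) is therefore constructible. It is countable by Theorem 3.1, so it is finite. Likewise, the set of $D$-nonresonant pairs $(b,b')$ for which (a) or (b) fails for some $X'$ is constructible. By (3), it lies in a countable union of hypersurfaces. So it is not Zariski dense, which proves (2). ∎

## 4. Moduli of Statistical Models

Corollary 3.3 bounds the number of parameters in an eliminant. We now prove the corresponding bound for models and study the case of equality.

### 4.1. The Moduli Theorem

Scaling $X\mapsto cX$ by $c\in T$ preserves the ML-degree. A model has finite stabilizer in $T$, because a variety invariant under a subtorus of positive dimension has no critical points for general data.

**Definition 4.1 (Number of Moduli).** Consider an irreducible algebraic family of models in $T$. Its *number of moduli* $\mu$ is the dimension, in the Chow variety, of the set of all scalings of its general members, minus $n+1$.

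**Theorem 4.2.** *An irreducible family of models of ML-degree $N$ has $\mu\le N-1$ moduli. If $\mu=N-1\geq1$, then the generic critical point of a general member has one of the following forms, where $h$ is a Horn map.*

- *(A) $p=h(u)\,q$, where $q$ is the generic critical point of a rational curve in $T$ of ML-degree $N$.*
- *(B) $N=4$, and there are a symmetric $3\times3$ matrix $M$ and linearly independent $w_1,w_2,w_3\in\mathbb Z^{n+1}$ such that*
$$p^2=h(u)\prod_{i=1}^3\Bigl(\frac{(Mx)_i}{x_i}\Bigr)^{w_i},\qquad\text{where } x_i(Mx)_i=\langle w_i,u\rangle\ \text{ for } i=1,2,3 .$$

The equations in (B) say that $\operatorname{diag}(x)\,M\operatorname{diag}(x)$ has prescribed row sums.

The theorem constrains the stratification of scaled toric models by ML-degree, which is studied in [ABB+, TW].

**Corollary 4.3.** *Let $A$ be an integer matrix of rank $\rho$ with $n+1$ distinct columns and with $(1,\dots,1)$ in its row span. Let $T_A\subseteq T$ be the subtorus it parametrizes, and let $X_c=cT_A\cap\{\sum_j p_j=1\}$. For $N\ge1$, the set of $c\in T$ such that $X_c$ has ML-degree $N$ has dimension at most $\rho+N-1$.*

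*Proof.* The variety $X_c$ is a scaling of $\{q\in T_A:\sum_j c_jq_j=1\}$. This hypersurface of the cone $T_A$ determines $c$, because distinct characters are linearly independent. So $X_{c'}$ is a scaling of $X_c$ only if $c'\in cT_A$. An irreducible set of vectors $c$ of dimension $d$ thus gives at least $d-\rho$ moduli. ∎

### 4.2. Examples for the Moduli Theorem

**Example 4.4 (Weighted Dice).** Let $n=N$, and consider $\sum_j p_j=1$, $\sum_j a_jp_j=0$ with distinct nonzero $a_j$. The running example of [TWZ] is $a=(1,2,3,-4)$. The $N$ critical points are
$$p_j=\frac{u_j}{\mathcal S}\cdot\frac1{1+a_jt},\qquad\text{where }\sum_j\frac{u_ja_j}{1+a_jt}=0 .$$
This is the form (A). The scalings of these models are dense in the $2N$-dimensional space of affine subspaces of codimension two. So $\mu=N-1$, and the bound is attained for every $N$.

**Example 4.5 (Weighted Hardy–Weinberg Model).** For a general symmetric $3\times3$ matrix $M$, let $p_{ii}=M_{ii}x_i^2/x^{\mathsf T}Mx$ and $p_{il}=2M_{il}x_ix_l/x^{\mathsf T}Mx$ for $i<l$. After rescaling $x$, the likelihood equations are
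$$x_i(Mx)_i=2u_{ii}+\sum_{l\ne i}u_{il},\qquad i=1,2,3 .$$
Their eight solutions come in pairs $\pm x$, so $N=4$. The count in the proof of Corollary 4.3 gives $\mu=6-3=3$.

Here $R=\mathbb C[x_ix_l,\,u_{12},u_{13},u_{23}]$, so $\operatorname{Proj}R$ is a cone over the Veronese surface. It contains no linear space of codimension one. In case (A) such spaces exist, since the data for which a given general point of the curve is critical form a hyperplane. So case (B) cannot be omitted.

### 4.3. Proof of the Bound

Let $k$ be the algebraic closure of the function field of the set in Definition 4.1. Let $X$ be the generic member of that set, viewed over $k$, and let $F$, $R$, $p$ be as in Section 2.2. The $k$-vector space $\operatorname{Der}_{\mathbb C}(k)$ has dimension $\mu+n+1$. Given $\delta$ in this space, extend it to $F$ and put
$$\phi_\delta=\sum_ju_j\,\frac{\delta p_j}{p_j}.$$
Two extensions differ by a $k$-derivation. By (1), $\phi_\delta$ does not depend on the extension.

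**Lemma 4.6.** *The map $\delta\mapsto\phi_\delta$ is a $k$-linear injection into $R_1$.*

*Proof.* Let $P$ be a prime divisor of $\operatorname{Spec}R$, and choose étale coordinates as in Lemma 2.2. The extension of $\delta$ that kills these coordinates preserves the local ring $R_P$. Writing $p_j=\pi^{w_j}q_j$, we get $\delta p_j/p_j=\delta q_j/q_j\in R_P$. So $\phi_\delta\in R_P$ for all $P$, and normality gives $\phi_\delta\in R$.

Now use the extension with $\delta u=0$. It commutes with $\partial_l=\partial/\partial u_l$, so (1) gives
$$\partial_l\phi_\delta=\frac{\delta p_l}{p_l}+\delta\Bigl(\sum_ju_j\frac{\partial_lp_j}{p_j}\Bigr)=\frac{\delta p_l}{p_l}.$$
In particular $\sum_lu_l\partial_l\phi_\delta=\phi_\delta$, that is, $\phi_\delta\in R_1$.

If $\phi_\delta=0$, then $\delta p=0$. Let $g$ belong to a reduced Gröbner basis of the ideal of $X$, and let $g^\delta$ be obtained by applying $\delta$ to its coefficients. Then $g^\delta(p)=\delta(g(p))=0$. So $g^\delta$ lies in the ideal and involves only standard monomials, whence $g^\delta=0$. The field $k$ is algebraic over the extension of $\mathbb C$ generated by the coefficients of this basis. Therefore $\delta=0$. ∎

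We use the theorem of del Pezzo and Bertini [EH]. It states that an irreducible nondegenerate projective variety satisfies $\deg\geq\operatorname{codim}+1$. If equality holds and the degree is at least two, then the variety is one of the following, and all of these are projectively normal:

- a quadric of rank at least five;
- a possibly singular rational normal scroll;
- the Veronese surface or a cone over it.

The variety $Y=\operatorname{Proj}k[R_1]$ is nondegenerate of dimension $n$ in $\mathbb P^{\dim R_1-1}$. The forms $u_j$ define a finite linear projection $Y\to\mathbb P^n$. So $\deg Y=[\operatorname{Frac}k[R_1]:k(u)]\le N$, and
$$\mu+n+1\ \le\ \dim R_1\ \le\ \deg Y+n\ \le\ N+n .\tag{2}$$
This proves $\mu\le N-1$.

### 4.4. Proof of the Classification

Assume $\mu=N-1\ge1$. Then equality holds throughout (2). So $Y$ has minimal degree $N$, we have $R=k[R_1]$, and every element of $R_1$ is some $\phi_\delta$. It suffices to prove (A) or (B) over $k$. Indeed, these formulas specialize to general members, and scalings are absorbed into $h$. We treat the three possibilities for $Y$ in turn.

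**Quadrics of rank at least five.** Every hyperplane section has rank at least three, so it is reduced and irreducible. By Lemma 2.2, each prime divisor $P$ with $w_P=\operatorname{ord}_Pp\ne0$ is the whole divisor of $\langle w_P,u\rangle$. So the coordinates of $p/\prod_P\langle w_P,u\rangle^{w_P}$ are units of $R$, hence constants. This gives $N=1$, a contradiction.

**Scrolls.** Here $F=k(t,y_1,\dots,y_n)$, and the $u_j$ are linear forms in $y$ with coefficients in $k[t]$. Factor the coordinates of $p$ in $k[t,y]$. By Lemma 2.2, an irreducible factor with exponent vector $w\neq0$ divides $\langle w,u\rangle$. If it involves $y$, then it equals $\langle w,u\rangle$ up to a factor in $k(t)$. Hence
$$p=\gamma(t)\prod_w\langle w,u\rangle^w,\qquad \gamma\in(k(t)^*)^{n+1}.$$
Since $p$ has degree zero, the product is a Horn map $h$. Then $q=\gamma(t)=p/h$ satisfies (1) and generates $F$ over $k(u)$. So $q$ is the generic critical point of a rational curve of ML-degree $N$. This is (A).

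**Veronese cones.** Here $N=4$ and $R_1=\mathcal Q\oplus\operatorname{span}(y_1,\dots,y_{n-2})$, where $\mathcal Q$ is the six-dimensional space of quadratic forms in $x_1,x_2,x_3$. The space $V=\operatorname{span}_k(u_0,\dots,u_n)$ has no common zero on $Y$. It therefore surjects onto $R_1/\mathcal Q$, and $\mathcal N=V\cap\mathcal Q$ is a three-dimensional space of conics without common zero. In particular, independent members of $\mathcal N$ have no common factor.

Factor the coordinates of $p$ in $k[x,y]$. By Lemma 2.2, an irreducible factor $f$ with exponent vector $w_f\ne0$ divides $\langle w_f,u\rangle$. The latter is irreducible, or a square, or a product $\alpha\beta\in\mathcal N$ of independent linear forms in $x$. In the last case $w_\alpha$ and $w_\beta$ are linearly dependent, by the remark on common factors, and
$$\alpha^{2w_\alpha}\beta^{2w_\beta}=(\alpha\beta)^{w_\alpha+w_\beta}(\alpha/\beta)^{w_\alpha-w_\beta}.$$
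After rescaling the linear forms, we obtain
$$p^2=h(u)\prod_{i=1}^r(\alpha_i/\beta_i)^{w_i},\qquad Q_i:=\alpha_i\beta_i=\langle w_i,u\rangle\in\mathcal N. \tag{3}$$
Here $h$ is a Horn map, again because $p$ has degree zero. The $Q_i$ have rank two and are pairwise non-proportional. Their linear relations are those of the $w_i$, so these relations are *defined over $\mathbb Q$*. Equation (1) becomes
$$\sum_i\bigl(\beta_i(x)\alpha_i(x')-\alpha_i(x)\beta_i(x')\bigr)=0\quad\text{for all }x,x'.\tag{4}$$

Extend each $\delta$ by $\delta x=\delta y=0$. By (3), $2\phi_\delta$ is congruent modulo $V$ to $\psi_\delta=\sum_i(\beta_i\,\delta\alpha_i-\alpha_i\,\delta\beta_i)\in\mathcal Q$. Since the $\phi_\delta$ fill $R_1$, we get
$$\mathcal Q=\mathcal N+\{\psi_\delta:\delta\in\operatorname{Der}_{\mathbb C}(k)\}.\tag{5}$$
This holds for every choice of linear coordinates $x$.

If $\delta$ kills the coefficients of all $Q_i$, then $\delta\alpha_i=\epsilon_i\alpha_i$ and $\delta\beta_i=-\epsilon_i\beta_i$ for scalars $\epsilon_i$, so $\psi_\delta\in\mathcal N$. The derivations killing two given elements of $k$ have codimension at most two, while $\dim\mathcal Q/\mathcal N=3$. So (5) implies:

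$(*)$ *In no linear coordinates do the coefficients of all $Q_i$ lie in a field $\mathbb Q(s,s')$ with $s,s'\in k$.*

**Step 1: no two $Q_i$ have the same singular point.** Otherwise we may assume that $Q_1,Q_2$ are forms in $x_1,x_2$. After completing a square, every member of $\mathcal N$ is a multiple of $x_3^2$ plus a form in $x_1,x_2$.

Let $\tau_i$ be the coefficient of $x_3^2$ in $Q_i$, and let $J=\{i:\tau_i\ne0\}$. The relations are rational, so we can rescale $x_3$ to make all $\tau_i$ rational. For $i\in J$ we have $Q_i=\tau_i(x_3^2-\ell_i^2)$ with a nonzero linear form $\ell_i(x_1,x_2)$. Equation (4) gives $\sum_{i\in J}\pm\tau_i\ell_i=0$. There are three cases.

- $J$ is empty. Then $Q_1,Q_2$ span all $Q_i$. We can arrange $Q_1=x_1x_2$ and $Q_2=x_1^2+sx_1x_2+s'x_2^2$.
- Two of the $\ell_i$ are independent. Take them as $x_1,x_2$. The relation above forces a third index in $J$, with form $sx_1+s'x_2$. The three corresponding $Q_i$ are a basis of $\mathcal N$, because $\lambda x_1^2+(1-\lambda)x_2^2$ is a square only for $\lambda\in\{0,1\}$.
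- $J$ is nonempty and all $\ell_i$ are proportional. There are at least two, say $x_1$ and $sx_1$. So $\mathcal N$ contains $x_1^2$ and $x_3^2$, and $x_1$ does not divide $Q_1$. We can arrange $Q_1=x_2^2+s'x_1^2$, and these three conics are a basis of $\mathcal N$.

In each case all $Q_i$ are rational combinations of the listed ones. This contradicts $(*)$.

**Step 2: the $Q_i$ span $\mathcal N$.** By $(*)$, $r\ge1$. The cross product $v_i=\alpha_i\times\beta_i$ represents the singular point of $Q_i$, and (4) says that $\sum_i v_i=0$. So $r\ge2$.

Suppose that the $Q_i$ span only a pencil, and write $Q(\cdot,\cdot)$ for the polarization of a member $Q$. Any two $Q_i$ span the pencil, so $Q(v_i,v_l)=0$ for $i\neq l$. Summing over $l\ne i$ gives $Q(v_i,v_i)=0$. By Step 1, $v_1$ and $v_2$ span a line in $\mathbb P^2$, and the whole pencil vanishes on it. This is a common factor, a contradiction.

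**Step 3: $r=3$.** Equip $k^{2r}$ with its standard symplectic form. By Step 1 and (4), the map $\iota(x)=(\alpha_i(x),\beta_i(x))_i$ embeds $k^3$ as an isotropic subspace $W$. The space $\mathcal K=\{a\in k^r:\sum_i a_iQ_i=0\}$ has dimension $e=r-3$. For $a\in\mathcal K$, put
$$a\cdot x=(a_i\alpha_i(x),\,-a_i\beta_i(x))_i .$$
This vector is orthogonal to $W$, because $\sum_i a_iQ_i(x,x')=0$ for all $x'$. For fixed $x$, any two such vectors are orthogonal.

We claim that $a\cdot x\notin W$ if $a$ and $x$ are nonzero. Suppose $a\cdot x=\iota(x')$. At least two $a_i$ are nonzero, so $x'\ne0$ by Step 1. Hence $Q\mapsto Q(x',x)$ is a nonzero linear functional on $\mathcal Q$. It kills each $Q_i=\alpha_i\beta_i$, and so it kills $\mathcal N$ by Step 2.

Applying $\delta$ to the coefficients of (4) shows that the bilinear form
$$(\xi',\xi)\mapsto\sum_i\bigl(\beta_i(\xi')\,(\delta\alpha_i)(\xi)-\alpha_i(\xi')\,(\delta\beta_i)(\xi)\bigr)$$
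is symmetric. It is therefore the polarization of $\psi_\delta$. Its value at $(x',x)$ is $-\sum_i a_i(\delta Q_i)(x)$, which vanishes because $\mathcal K$ has a rational basis. So the functional also kills every $\psi_\delta$. This contradicts (5) and proves the claim.

Thus $\mathcal K\otimes\mathcal O(-1)$ is a Lagrangian subbundle of the trivial symplectic bundle $W^\perp/W$ of rank $2e$ on $\mathbb P^2$. The quotient is its dual, $\mathcal O(1)^{e}$. With $H$ the hyperplane class, total Chern classes give
$$1=(1-H)^e(1+H)^e=1-eH^2 .$$
Hence $e=0$.

**Step 4: the normal form.** Now $W\subset k^6$ is Lagrangian, so it is transversal to one of the eight coordinate Lagrangian subspaces. Replacing $(\alpha_i,\beta_i,w_i)$ by $(\beta_i,-\alpha_i,-w_i)$ preserves (3) and (4), up to signs absorbed into $h$. We may therefore assume that $\beta_1,\beta_2,\beta_3$ are independent, and take them as the coordinates $x_i$. Then $\alpha_i=(Mx)_i$ for a matrix $M$, which is symmetric by (4). The $w_i$ are independent by Step 2. So (3) is the form (B), and Theorem 4.2 is proved. ∎

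## References

[ABB+] C. Améndola et al., The maximum likelihood degree of toric varieties, *J. Symbolic Comput.* 92 (2019).

[ABF+] D. Agostini, T. Brysiewicz, C. Fevola, L. Kühne, B. Sturmfels, S. Telen, Likelihood degenerations, *Adv. Math.* 414 (2023).

[BN] V. Batyrev, B. Nill, Multiples of lattice polytopes without interior lattice points, *Mosc. Math. J.* 7 (2007).

[EH] D. Eisenbud, J. Harris, On varieties of minimal degree (a centennial account), *Proc. Sympos. Pure Math.* 46 (1987).

[HKS] S. Hoşten, A. Khetan, B. Sturmfels, Solving the likelihood equations, *Found. Comput. Math.* 5 (2005).

[Huh] J. Huh, Varieties with maximum likelihood degree one, *J. Algebr. Stat.* 5 (2014).

[Kap] M. Kapranov, A characterization of A-discriminantal hypersurfaces in terms of the logarithmic Gauss map, *Math. Ann.* 290 (1991).

[Mer] S. Merkulov, Existence and geometry of Legendre moduli spaces, *Math. Z.* 226 (1997).

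[RT] J. I. Rodriguez, X. Tang, A probabilistic algorithm for computing data-discriminants of likelihood equations, *J. Symbolic Comput.* 83 (2017).

[Sch] É. Schost, Computing parametric geometric resolutions, *Appl. Algebra Engrg. Comm. Comput.* 13 (2003).

[Son] E. Sontag, For differential equations with r parameters, 2r+1 experiments are enough for identification, *J. Nonlinear Sci.* 12 (2002).

[SV] A.-L. Sattelberger, R. van der Veer, Maximum likelihood estimation from a tropical and a Bernstein–Sato perspective, arXiv:2101.03570.

[TW] S. Telen, M. Wiesmann, Euler stratifications of hypersurface families, arXiv:2407.18176.

[TWZ] X. Tang, T. de Wolff, R. Zhao, Computing elimination ideals and discriminants of likelihood equations, arXiv:1810.05620.

[TXZ] X. Tang, B. Xia, T. Zhao, Detecting nonproperness of likelihood equations, arXiv:2608.01976.
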